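# The Privacy Cost of Weak Convexity under Quadratic Growth: A $d^{5/4}$ Lower Bound, Nearly Tight for Short Records

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu et al. analyze differentially private (DP) zeroth-order fine-tuning for $L$-Lipschitz, $\rho$-weakly convex losses whose average grows quadratically, with modulus $\mu$, around one minimizer. With $d$ parameters and $n$ records, the error level of their analysis is the strongly convex rate $dL^2/(\mu n^2\epsilon^2)$, up to logarithms. Their proof uses $\rho<2\mu/7$.

We show that no algorithm extends this rate to all $\rho$. Let $\Gamma=\min\{(\rho/\mu)^{1/3},d^{1/4}\}$ exceed a constant, and let $\epsilon\le1$, $n\ge d/\epsilon$ and $\delta\le 1/n$. Then the worst-case excess empirical risk of every $(\epsilon,\delta)$-DP algorithm is larger than that rate by a factor $\Omega(\Gamma/\log\Gamma)$.

We also give an inefficient algorithm showing that the resulting exponent is optimal for records of polylogarithmic length. For such records, with $\epsilon$ fixed, $n$ and $1/\delta$ polynomial in $d$, and $\rho\ge\mu d^{3/4}$, the optimal risk is $d^{5/4}L^2/(\mu n^2)$ up to logarithms.

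## I. Introduction

A model fine-tuned on private records can reveal them, and differential privacy is the standard protection. Its cost grows with the number $d$ of trainable parameters. This is one reason why private fine-tuning methods freeze most of a model.

Liu et al. [1] propose two such methods, the stagewise zeroth-order optimizer DP-ZOSO and its pruned version DP-ZOPO. Their analysis assumes Lipschitz, $\rho$-weakly convex losses and the inequality

$$F(\theta)-F(\theta^*)\ge 2\mu\|\theta-\theta^*\|^2 .\tag{1}$$

They call (1) the PL condition, but it is usually called quadratic growth. Unlike the Polyak–Łojasiewicz gradient inequality, it allows spurious local minima. The step sizes in their Theorem 2 permit a target accuracy down to order $dL^2\log(1/\delta)/(\mu n^2\epsilon^2)$, the rate for strongly convex losses. The statement places no restriction on $\rho$, while the proof uses $\rho<2\mu/7$.

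One might expect this restriction to be needed only for computation. Under (1), changing one record moves the minimizer by $O(L/(\mu n))$, exactly as under strong convexity. An algorithm with unlimited time can therefore locate the minimizer privately to essentially the same distance in both settings. We show that it cannot reach the same loss.

**Our contributions.** First, we prove a lower bound for all private algorithms. It rests on a fact about the Boolean cube: a sum of $d$ signs, truncated at its typical size $\sqrt d$, is $O(d^{1/4})$-Lipschitz in Euclidean distance. Weakly convex losses can imitate such functions. This gives each record more influence on the loss than a linear loss with the same Lipschitz constant would.

Second, we show that this effect stops at $d^{1/4}$ when records are short. Our algorithm privately estimates the loss of every possible record at the minimizer. It then optimizes among the parameters that agree with those estimates.

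In units of $L^2/(\mu n^2)$, with $\epsilon$ fixed and factors logarithmic in $d,n,1/\delta$ omitted, the results are:

- A lower bound of $d\min\{(\rho/\mu)^{1/3},d^{1/4}\}$, for $n\ge d/\epsilon$, small $\delta$, and $d$ and $\rho/\mu$ above a constant. It uses records of $O(\log^2d)$ bits (Theorem 1).
- An upper bound of $d^{5/4}\min\{b,d^{1/4}\}$ for $b$-bit records and every $\rho$, with no efficiency guarantee (Theorems 2 and 3).

## II. Background and Related Work

### A. Private Optimization under Growth Conditions

For strongly convex losses, Bassily, Smith and Thakurta [2] show that the optimal dimension dependence is $d$ under approximate DP and $d^2$ under pure DP, up to logarithms. Asi, Levy and Duchi [3] obtain these rates for convex losses with quadratic growth.

Non-convex losses satisfying a Łojasiewicz gradient inequality are studied in [4], [5], [6]. The bound of Menart et al. [5] for weakly convex losses contains a condition-number factor, but their lower bounds use convex instances.

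Without a growth condition, Ganesh, Thakurta and Upadhyay [7] show that approximate DP gives essentially no improvement over pure DP for non-convex losses. They reduce from private selection [8], where the optimum is unstable. To our knowledge, the convex bound was the best published lower bound under (1).

### B. Fingerprinting Lower Bounds

Our lower bound is a fingerprinting argument [9], [10]. The closest technique is that of Lyu and Talwar [11], who trace records in a small random universe by tilting the distribution and bounding a covariance matrix.

Our datasets must also contain the optimal answer, because those extra records enforce (1). We therefore need an attack that works conditionally on that answer.

The $d^{1/4}$ phenomenon on the cube is the classical example showing that Talagrand's concentration inequality needs convexity [12]. Our embedding combines the Gaussian-kernel embedding of a truncated metric [13] with dimension reduction [14].

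### C. Private Query Release

Our algorithm combines propose-test-release [15], projection onto well-behaved datasets [16], and the median mechanism [17]. Queries are chosen by the exponential mechanism [18], as in [19]. Localizing before a final exponential mechanism is due to [2], and our $d^{3/2}$ bound is a direct adaptation of that idea.

For linear queries about a point of bounded Euclidean sensitivity, Nikolov and Tang [20] obtain polylogarithmic error. Our queries are nonlinear. We handle them by moving the secret point slightly after each answer, in analogy with gentle quantum measurement [21].

## III. Preliminary

Norms are Euclidean unless marked otherwise. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### A. The Optimization Problem

**Definition 1 (Instance).** An instance consists of a compact convex set $\Theta\subset\mathbb R^d$, a universe of records $\mathcal X$, and a loss $f:\Theta\times\mathcal X\to\mathbb R$. All three are public. A dataset $\mathcal D=(x_1,\dots,x_n)$ has objective $F_{\mathcal D}(\theta)=\frac1n\sum_i f(\theta,x_i)$.

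**Assumption 1.** Every $f(\cdot,x)$ is $L$-Lipschitz.

**Assumption 2.** Every $f(\cdot,x)$ is $\rho$-weakly convex, meaning that $f(\cdot,x)+\frac\rho2\|\cdot\|^2$ is convex.

**Definition 2 (Risk).** A dataset is *regular* if some $\theta^*\in\Theta$ satisfies (1) for $F=F_{\mathcal D}$ and all $\theta\in\Theta$. The *risk* of an algorithm $\mathcal A:\mathcal X^n\to\Theta$ is

$$\sup_{\mathcal D\text{ regular}}\ \mathbb E\,F_{\mathcal D}(\mathcal A(\mathcal D))-\min_\Theta F_{\mathcal D}.$$

Liu et al. impose (1) on a Gaussian smoothing of the objective over $\mathbb R^d$. We impose it on the objective itself. We use a bounded domain because a Lipschitz function cannot grow quadratically on all of $\mathbb R^d$.

### B. Differential Privacy

**Definition 3.** An algorithm is $(\epsilon,\delta)$-DP if

$$\Pr[\mathcal A(\mathcal D)\in E]\le e^\epsilon\Pr[\mathcal A(\mathcal D')\in E]+\delta$$

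for all events $E$ and all datasets $\mathcal D,\mathcal D'$ that differ in one record, whether or not they are regular.

The *privacy loss* is the log-likelihood ratio of the output under $\mathcal D$ and $\mathcal D'$. The inequality above holds if, under $\mathcal D$, this loss exceeds $\epsilon$ with probability at most $\delta$.

**Lemma 1 (Standard facts [18], [22]).**

1. An $(\epsilon,\delta)$-DP algorithm satisfies $\mathbb Eh(\mathcal A(\mathcal D))\le e^\epsilon\,\mathbb Eh(\mathcal A(\mathcal D'))+\delta\sup h$ for neighboring datasets and $h\ge0$.
2. It is $(q\epsilon,qe^{q\epsilon}\delta)$-DP with respect to changing $q$ records.
3. Suppose a score $G$ on a finite set $\mathcal C$ changes pointwise by at most $s$ between neighbors. Sampling with probability proportional to $e^{-\epsilon G/(2s)}$ is $(\epsilon,0)$-DP, and the expected score is at most $\min G+(2s/\epsilon)\ln|\mathcal C|$.

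### C. Smoothing

Gaussian smoothing introduces an error that grows with the dimension. We use Lasry–Lions smoothing, which does not.

**Lemma 2 ([23]).** Let $f$ be $1$-Lipschitz on $\Theta$ and let $r>0$. There is a $1$-Lipschitz function $\tilde f$ on $\mathbb R^d$ whose gradient is $(1/r)$-Lipschitz and which satisfies $|\tilde f-f|\le r$ on $\Theta$.

## IV. Methodology

Section IV-A gives a sign-recovery problem that is hard under privacy. Section IV-B realizes it with weakly convex losses and states the lower bound. Section IV-C describes how to answer nonlinear queries about a secret point, and Section IV-D uses this for the upper bound. Proofs not given here are in the Appendix.

### A. Private Sign Recovery

Fix a public table of vectors $a^{j,l}\in\{\pm1\}^N$, indexed by $j\in[k]$ and $l\in[M]$. An input has $k+N$ entries: indices $l_1,\dots,l_k\in[M]$ and signs $u_1,\dots,u_N$. Neighboring inputs differ in one entry.

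Write $a^j=a^{j,l_j}$ for the selected vectors, and define the margins

$$t_i=\tfrac12u_i\sum_{j=1}^k a^j_i .$$

When all margins are nonnegative, $u$ is a coordinatewise majority of the selected vectors. The task is to approximate $u$, with errors weighted by the margins.

**Lemma 3.** For every sufficiently large $N$, there are parameters

$$k=\Theta(N/\ln N),\qquad \ln M=O(\ln^2N),\qquad K=\Theta(\sqrt N\ln N),$$

a table, and a distribution on inputs with the following properties.

1. Every input in the support has $t_i\ge0$ for all $i$, and $|\langle a^{j,l},u\rangle|\le K$ for all $j,l$.
2. Every $(1,N^{-1/2})$-DP algorithm with output $w\in[-1,1]^N$ satisfies

$$\mathbb E\sum_{i=1}^N t_i(1-u_iw_i)\ge cN\sqrt k .$$

The distribution makes small margins rare: margin $t\le\sqrt k$ has probability of order $(t+1)/k$. As a result, $u$ and the other selected vectors reveal little about any one selected vector. Exact ties still occur, and at a tie the privacy of $u_i$ limits the algorithm. Fingerprinting transfers this limit from ties to large margins.

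### B. The Lower Bound

The linear function $\langle a,w\rangle/\sqrt K$ has Lipschitz constant $\sqrt{N/K}$. The next lemma uses extra coordinates $y$ to reproduce its effect with constant Lipschitz losses.

**Lemma 4.** Let $K>0$ and $A\subset\{\pm1\}^N$, and suppose that

$$V=\{v\in\{\pm1\}^N:|\langle a,v\rangle|\le K\text{ for all }a\in A\}$$

is nonempty. There are vectors $y_v$ with $\|y_v\|^2=4K$ for $v\in V$, and convex $8$-Lipschitz functions $\varphi_a$ for $a\in A$, with the following properties.

The polytope $\Theta_0=\operatorname{conv}\{(v,y_v):v\in V\}$ lies in dimension at most $C_1N$, where $C_1\ge2$ is absolute. For $u\in V$ and $a^1,\dots,a^k\in A$, define

$$\psi(y)=\frac{16K-4\|y\|^2}{\sqrt K},\qquad G(w,y)=\sum_{j=1}^k\varphi_{a^j}(y)+k\psi(y)-6\langle u,w\rangle .$$

Then every $(w,y)\in\Theta_0$ satisfies

$$G(w,y)-G(u,y_u)\ge\|(w,y)-(u,y_u)\|^2+\frac2{\sqrt K}\sum_i t_i(1-u_iw_i).\tag{2}$$

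The first term of (2) gives quadratic growth. By Lemma 3, the second costs a private algorithm order $N\sqrt{k/K}$, which is order $N^{5/4}/\ln N$. The only non-convex part of $G$ is the data-independent quadratic $k\psi$, whose curvature is $O(N^{3/4})$.

**Theorem 1 (Lower bound).** There are absolute constants $c,C>0$ such that the following holds. Let $L,\mu,\rho>0$ and suppose

$$\Gamma=\min\{(\rho/\mu)^{1/3},d^{1/4}\}\ge C,\qquad 0<\epsilon\le1,\qquad \delta\le c\epsilon/\Gamma^2,\qquad n\ge d/\epsilon .$$

There is an instance in $\mathbb R^d$ satisfying Assumptions 1 and 2, with $\ln|\mathcal X|\le C\ln^2d$, on which every $(\epsilon,\delta)$-DP algorithm has risk at least

$$c\cdot\frac{\Gamma}{\ln\Gamma}\cdot\frac{dL^2}{\mu n^2\epsilon^2}.$$

**Remark 1.** The theorem does not contradict the rate of [1] in the range $\rho<2\mu/7$ used by their proof. It shows that some restriction on $\rho/\mu$ is necessary for that rate, whatever the oracle, schedule or running time.

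### C. Answering Queries with a Moving Reference Point

Suppose a secret point is queried $T$ times. Ordinary composition requires noise of order $\sqrt T$. For smooth queries, the following procedure needs only order $T^{1/4}$.

In round $t$, the earlier outcomes determine a family of positive distributions $p_t(\cdot\mid\theta)$ on a finite set, indexed by $\theta\in\mathbb R^d$. Put $\ell_t(o,\theta)=\ln p_t(o\mid\theta)$. Starting from the secret $\theta_1$, run

$$o_t\sim p_t(\cdot\mid\theta_t),\qquad\theta_{t+1}=\theta_t+\eta\nabla\ell_t(o_t,\theta_t).\tag{3}$$

Only the outcomes are released. When a round helps to distinguish two possible secrets, the update moves them closer together on average.

**Lemma 5.** Let $0<\epsilon_0\le1$, $T\ge\lambda\ge1$ and $\Delta>0$, and set

$$\eta=24\Delta^2\lambda/\epsilon_0^2,\qquad R^2=12\eta\sqrt{T\lambda}.\tag{4}$$

Suppose that every $\nabla\ell_t(o,\cdot)$ has norm at most $1/R$ and is $R^{-2}$-Lipschitz. Then:

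1. For two secrets at distance at most $\Delta$, the privacy loss of $(o_1,\dots,o_T)$ exceeds $\epsilon_0$ with probability at most $2e^{-\lambda}$.
2. With probability at least $1-e^{-\lambda}$, all $t$ satisfy $\|\theta_t-\theta_1\|\le R$.

### D. The Upper Bound

This subsection uses only Assumption 1. Let $n\ge2$, $0<\epsilon\le1$ and $0<\delta\le1/2$. We assume that a regular dataset exists, since otherwise there is nothing to prove.

**Normalization.** Replace $f(\theta,x)$ by $f(\zeta\theta,x)/(L\zeta)$, where $\zeta=L/(2n\mu)$, and rescale $\Theta$ accordingly. Write $G_{\mathcal D}=\sum_if(\cdot,x_i)$. The losses are now $1$-Lipschitz, and regularity reads

$$G_{\mathcal D}(\theta)-G_{\mathcal D}(\theta^*)\ge\|\theta-\theta^*\|^2 .\tag{5}$$

One unit of $G_{\mathcal D}$ corresponds to $L^2/(2\mu n^2)$ in the original objective.

By (5), $\Theta$ lies within distance $n$ of $\theta^*$, and the excess of any point is at most $n^2$.

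If two regular datasets differ in $h$ records, the difference of their objectives is $2h$-Lipschitz. Adding (5) for the two datasets shows that their minimizers are at distance at most $h$.

**Parameters.** Set

$$\epsilon_0=\epsilon/3,\qquad\lambda=\ln(8dn^2/\delta),\qquad\Delta=4\lambda/\epsilon_0+2,\qquad T=\lceil2d\lambda\rceil .$$

Take $\eta$ and $R$ from (4). For finite $\mathcal X$, put

$$\tau_0=2R\big(\ln(3T|\mathcal X|)+\lambda\big),\qquad\tau=\tau_0+5R .$$

Fix a $(1/n)$-net $\mathcal N\subset\Theta$ of size at most $(1+2n^2)^d\le e^{d\lambda}$. To *abort* means to return a fixed point of $\Theta$.

> **Algorithm 1 (Private optimization through loss estimates)**
>
> 1. Let $h(\mathcal D)$ be the Hamming distance to the set of regular datasets. Abort if $h(\mathcal D)+\operatorname{Lap}(1/\epsilon_0)>\lambda/\epsilon_0$.
> 2. Let $\theta_1$ be the minimizer of a nearest regular dataset, and let $\mathcal N_1=\mathcal N$.
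> 3. For $t=1,\dots,T$:
>    - Abort if $\mathcal N_t$ is empty. For each $x\in\mathcal X$, let $m_t(x)$ be a median of $f(\cdot,x)$ on $\mathcal N_t$.
>    - Give each pair $(x,\sigma)\in\mathcal X\times\{\pm1\}$ the score $S((x,\sigma),\theta)=\sigma(\tilde f(\theta,x)-m_t(x))$, where $\tilde f$ comes from Lemma 2 with $r=2R$. Give an extra outcome $\bot$ the score $\tau$.
>    - Perform (3) with $p_t(o\mid\theta)\propto\exp(S(o,\theta)/(2R))$.
>    - If $o_t=\bot$, set $m=m_t$ and leave the loop. If $o_t=(x,\sigma)$, set $\mathcal N_{t+1}=\{\theta\in\mathcal N_t:\sigma(f(\theta,x)-m_t(x))>0\}$.
> 4. Abort if $m$ was not set. Let $\mathcal C=\{\theta\in\mathcal N:|f(\theta,x)-m(x)|\le2\tau\text{ for all }x\}$, and abort if it is empty.
> 5. Return $\theta\in\mathcal C$ with probability proportional to $\exp(-\epsilon_0G_{\mathcal D}(\theta)/(8\tau))$.

The *Gaussian variant* works for any $\mathcal X$ and replaces Step 3 as follows. Add $N(0,s^2I_d)$ noise to $\theta_1$, where $s=2\Delta\sqrt\lambda/\epsilon_0$, and project onto $\Theta$ to get $\tilde\theta$. Set $m(x)=f(\tilde\theta,x)$ and $\tau=s(\sqrt d+\sqrt{2\lambda})$.

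**Theorem 2 (Privacy analysis).** Under Assumption 1, both versions of Algorithm 1 are $(\epsilon,\delta)$-DP.

*Proof.* We first check the hypotheses of Lemma 5. We have

$$\nabla\ell_t(o,\theta)=\frac1{2R}\Big(\nabla S(o,\theta)-\sum_{o'}p_t(o'\mid\theta)\nabla S(o',\theta)\Big).$$

This has norm at most $1/R$. It follows that $\theta\mapsto p_t(\cdot\mid\theta)$ is $(1/R)$-Lipschitz into $\ell_1$. Hence $\nabla\ell_t$ has Lipschitz constant at most $\frac1{2R}\big(\frac1{2R}+\frac1{2R}+\frac1R\big)=R^{-2}$.

Fix neighbors $\mathcal D,\mathcal D'$. Step 1 has privacy loss at most $\epsilon_0$. If $h(\mathcal D)>2\lambda/\epsilon_0$, then $\mathcal D$ passes Step 1 with probability at most $e^{-\lambda}\le\delta$, and the DP inequality follows.

Otherwise, the two nearest regular datasets differ in at most $2h(\mathcal D)+2\le\Delta$ records. Their minimizers are therefore within distance $\Delta$. By Lemma 5, Step 3 has privacy loss at most $\epsilon_0$ except with probability $2e^{-\lambda}$. The same holds for the Gaussian variant, whose privacy loss is $N(v/2,v)$ with $v\le\epsilon_0^2/(4\lambda)$.

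The output of Step 3 determines $m$ and $\mathcal C$. Step 5 is unchanged if we use the score $\sum_i(f(\theta,x_i)-m(x_i))$, which has sensitivity $4\tau$ on $\mathcal C$. Its privacy loss is thus at most $\epsilon_0$. The total exceeds $\epsilon$ with probability at most $2e^{-\lambda}\le\delta$. ∎

**Theorem 3 (Utility analysis).** Under Assumption 1, the better of the two versions of Algorithm 1 has risk at most

$$C\,\frac{d^{5/4}L^2}{\mu n^2\epsilon^3}\,\lambda^3\min\{\lambda+\ln|\mathcal X|,\ d^{1/4}\},\qquad\lambda=\ln(8dn^2/\delta).$$

Theorems 1–3 together determine the dimension dependence for short records.

**Corollary 1.** Fix $\epsilon\in(0,1]$. Let $\rho\ge\mu d^{3/4}$, $n\ge d/\epsilon$ and $\delta\le1/n$, with $n$ and $1/\delta$ bounded by a polynomial in $d$. Consider the instances satisfying Assumptions 1 and 2 with $\ln|\mathcal X|\le C\ln^2d$, where $C$ is as in Theorem 1. As $d\to\infty$, the optimal $(\epsilon,\delta)$-DP risk on the hardest such instance is $d^{5/4}L^2/(\mu n^2)$, up to factors polylogarithmic in $d$.

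**Remark 2.** Suppose a public pruning mask leaves $rd$ trainable coordinates. Our theorems then apply to the restricted problem with $rd$ in place of $d$. In the regime of Corollary 1, the worst-case privacy error relative to the restricted optimum scales as $r^{5/4}$, up to logarithms. The corresponding term in the analysis of DP-ZOPO is linear in $r$.

## V. Conclusion

Quadratic growth makes the minimizer as stable as strong convexity does, but private minimization of the loss can still be polynomially harder. In the regime of Corollary 1, the optimal dimension exponent is $5/4$.

Three gaps remain:

- For $\rho/\mu$ well below $d^{3/4}$, we have no upper bound matching the factor $(\rho/\mu)^{1/3}$.
- For unrestricted records, the exponent lies between $5/4$ and $3/2$.
- Our upper and lower bounds differ by one factor of $1/\epsilon$.

The results are worst-case and information-theoretic. We make no claim that the hard losses occur in language models.

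## Appendix: Complete Proof

We prove the lower bound in Parts A–C and the upper bound in Parts D–F.

### A. Proof of Lemma 3 (Sign recovery is hard)

Let $k=2\lfloor c_0N/\ln N\rfloor$, where the small constant $c_0$ is chosen in Step 3. The constants $c,C$ in Steps 1–3 do not depend on $c_0$.

**Step 1: A random table and input.** Independently for each $i$, draw $(a^1_i,\dots,a^k_i,u_i)\in\{\pm1\}^{k+1}$ with probability proportional to $\max\{t_i+1,0\}$. Since $k$ is even, $t_i$ is a nonnegative integer. The sign $u_i$ is uniform and independent of the signs $\chi_{ji}=u_ia^j_i$.

Let $P$ be the law of $t_i$, so that $P(t)\propto(t+1)\,2^{-k}\binom{k}{k/2+t}$ for $t\ge0$. The binomial probabilities are $O(k^{-1/2})$ everywhere and $\Omega(k^{-1/2})$ for $t\le\sqrt k$. The binomial variance is $k/4$. Hence the normalizing constant is of order $\sqrt k$, and

$$P(t)\le C\frac{t+1}k\ \ (t\ge0),\qquad P(t)\ge c\frac{t+1}k\ \ (0\le t\le\sqrt k),\qquad\mathbb Et_i\le C\sqrt k.\tag{6}$$

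In particular,

$$\gamma:=\mathbb E(t_i+1)^{-2}\le C\frac{\ln k}{k}.$$

Set $M=\lceil N^4e^{N\gamma}\rceil$. For each $j$, choose $l_j$ uniformly and put $a^{j,l_j}=a^j$. Fill the rest of the table with independent uniform sign vectors.

For each possible table, fix an arbitrary $(1,\delta_0)$-DP algorithm, where $\delta_0=N^{-1/2}$. Let $w$ be its output, and define

$$\omega(s)=\frac1N\sum_i\mathbb E[u_iw_i\mid t_i=s].$$

**Step 2: $\omega(0)\le1/2$.** Conditionally on $t_i=0$, the sign $u_i$ is uniform and independent of the table and of all other input entries. Put

$$p_\pm=\mathbb E[(1+w_i)/2\mid t_i=0,\ u_i=\pm1].$$

Lemma 1(1) gives $p_+\le ep_-+\delta_0$ and $1-p_-\le e(1-p_+)+\delta_0$. Adding these, for large $N$,

$$\mathbb E[u_iw_i\mid t_i=0]=p_+-p_-\le\frac{e-1+2\delta_0}{e+1}\le\frac12 .$$

**Step 3: $\omega(s)-\omega(0)\le1/4$ for integers $1\le s\le\sqrt k$.** Define

$$X_{ji}=\frac{\mathbf 1[\chi_{ji}=1,\ 1\le t_i\le s]}{P(t_i)(k/2+t_i)}-\frac{\mathbf 1[\chi_{ji}=-1,\ 0\le t_i<s]}{P(t_i)(k/2-t_i)},$$

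where a term is zero whenever its indicator is zero. By (6), $|X_{ji}|\le C/(t_i+1)$. Hence $|X_{ji}|\le C$ and $\mathbb EX_{ji}^2\le C\gamma$.

Exactly $k/2+t_i$ of the signs $\chi_{ji}$ are positive, so

$$\sum_jX_{ji}=\frac{\mathbf 1[t_i=s]}{P(s)}-\frac{\mathbf 1[t_i=0]}{P(0)}.$$

With $Y^j=(u_iX_{ji})_{i\le N}$, this gives

$$N\big(\omega(s)-\omega(0)\big)=\sum_j\mathbb E\langle w,Y^j\rangle.\tag{7}$$

Fix $j$. Let $\mathcal F$ consist of $u$ together with all indices $l_{j'}$ and table vectors $a^{j',l}$ with $j'\ne j$. Given $\mathcal F$, the coordinates of $a^j$ are independent. Also $Y^j=Y(a^j)$ for a bounded map $Y$ whose $i$-th coordinate depends only on $a^j_i$.

Given $\mathcal F$, the choices $\chi_{ji}=1$ and $\chi_{ji}=-1$ produce margins $t$ and $t-1$, for some $t\ge0$. This has two consequences.

First, $\mathbb E[X_{ji}\mid\mathcal F]=0$. If $t\notin[1,s]$, both values of $X_{ji}$ vanish. Otherwise, a sign vector with margin $t$ has probability $P(t)/\binom k{k/2+t}$. The conditional mean is therefore proportional to

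$$\frac1{\binom k{k/2+t}(k/2+t)}-\frac1{\binom k{k/2+t-1}(k/2-t+1)}=0 .$$

Second, the two choices have odds $(t+1):t$. So $\beta_i=\mathbb E[a^j_i\mid\mathcal F]$ satisfies $|\beta_i|=1/(2t+1)\le1/(t_i+1)$. The $\beta_i$ are independent across $i$, which gives

$$\mathbb E\prod_i(1+\beta_i^2)\le e^{N\gamma}.\tag{8}$$

Let $w^0$ be the output on the same table when the entry $l_j$ is replaced by $1$. Apply Lemma 1(1), conditionally on the table and input, to the function $|\langle\cdot,Y^j\rangle|$. This gives

$$\mathbb E\langle w,Y^j\rangle\le e\,\mathbb E|\langle w^0,Y^j\rangle|+\delta_0\,\mathbb E\|Y^j\|_1\le e\sqrt{\mathbb E\langle w^0,Y^j\rangle^2}+C\sqrt{N\gamma}.\tag{9}$$

The vector $w^0$ may still depend on $a^j$, because $a^j$ appears in the table. We control this dependence by a change of measure.

Given $\mathcal F$, let $\mathbb E_0$ refer to the law under which $a^{j,1},\dots,a^{j,M}$ and $l_j$ are independent and uniform. The true conditional law has density $\Lambda(a^{j,l_j})$ with respect to it, where $\Lambda(a)=\prod_i(1+\beta_ia_i)$.

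The output $w^0$ is generated without using $l_j$. Averaging over $l_j$ yields

$$\mathbb E[\langle w^0,Y^j\rangle^2\mid\mathcal F]=\mathbb E_0\big[(w^0)^\top\Sigma w^0\big]\le\sum_{i,i'}\mathbb E_0|\Sigma_{ii'}|,$$

where

$$\Sigma=\frac1M\sum_{l=1}^M\Lambda(a^{j,l})\,Y(a^{j,l})Y(a^{j,l})^\top .$$

Each diagonal entry is nonnegative and has mean $\mathbb E[X_{ji}^2\mid\mathcal F]$. Each off-diagonal entry is an average of $M$ independent mean-zero terms. Their second moments are at most $C\,\mathbb E_0\Lambda^2=C\prod_i(1+\beta_i^2)$. By (8) and Jensen's inequality,

$$\mathbb E\langle w^0,Y^j\rangle^2\le CN\gamma+CN^2\sqrt{e^{N\gamma}/M}\le CN\frac{\ln k}k .$$

Substituting into (9) and (7) gives

$$\omega(s)-\omega(0)\le C\sqrt{k\ln k/N}\le C\sqrt{c_0}.$$

Choose $c_0$ so that this is at most $1/4$. Then $N\gamma=O(\ln^2N)$, so $\ln M=O(\ln^2N)$.

**Step 4: Fixing the table.** Define

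$$W=\sum_it_i\,\mathbf 1[t_i\le\sqrt k]\,(1-u_iw_i)\in[0,2N\sqrt k].$$

Steps 2 and 3, together with (6), give

$$\mathbb EW\ge\frac N4\sum_{s\le\sqrt k}sP(s)\ge2c_1N\sqrt k$$

for an absolute constant $c_1>0$.

Each $\langle a^{j,l},u\rangle$ is, given the indices, a sum of $N$ independent signs. Its mean is zero for an unselected vector. For a selected vector, its mean is $2N\,\mathbb Et_1/k=O(\sqrt{N\ln N})$.

Take $K=C'\sqrt N\ln N$ with $C'$ large, and let $\mathcal E$ be the event that all these sums have magnitude at most $K$. By Hoeffding's inequality,

$$\Pr(\mathcal E^c)\le2kMe^{-K^2/(8N)}\le1/N .$$

Hence $\mathbb E[W\mathbf 1_{\mathcal E}]\ge c_1N\sqrt k$ for large $N$.

This holds however the algorithms were assigned to the finitely many tables. So there is one table on which every $(1,\delta_0)$-DP algorithm has $\mathbb E[W\mathbf 1_{\mathcal E}\mid\text{table}]\ge c_1N\sqrt k$. Take that table, and condition the input distribution on it and on $\mathcal E$. Both properties follow. ∎

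### B. Proof of Lemma 4 (Realization by losses)

Write $H=H(v,v')$ for Hamming distance. We first construct vectors in dimension $O(N)$ with

$$\|y_v\|^2=4K,\qquad\min\{H,K\}\le\|y_v-y_{v'}\|^2\le8H.\tag{10}$$

Choose $\alpha$ with $\cos2\alpha=e^{-1/K}$, and put

$$z_v=\sqrt K\bigotimes_{i=1}^N(\cos\alpha,\ v_i\sin\alpha).$$

Then $\|z_v\|^2=K$. Also $\|z_v-z_{v'}\|^2=2K(1-e^{-H/K})$, which lies between $\min\{H,K\}$ and $2H$.

By the Johnson–Lindenstrauss lemma [14], for any $p\ge2$ vectors there is a linear map $\Pi$ into dimension $O(\ln p)$ that multiplies each squared norm by a factor in $[1,2]$. Apply this to the $z_v$ and their differences, and set

$$y_v=\Big(\Pi z_v,\ \sqrt{4K-\|\Pi z_v\|^2}\Big).$$

The function $\sqrt{4K-\|z\|^2}$ is $1$-Lipschitz on the ball $\|z\|^2\le2K$, so (10) holds.

Now define

$$\varphi_a(y)=\frac1{\sqrt K}\max_{v\in V}\big\{-\langle a,v\rangle+4\langle y,y_v\rangle-16K\big\}.$$

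This function is convex and $8$-Lipschitz. For $u,v\in V$ and $a\in A$,

$$\langle a,u-v\rangle\le2\min\{H(u,v),K\}\le2\|y_u-y_v\|^2=16K-4\langle y_u,y_v\rangle .$$

So at $y=y_u$ the maximum is attained by $v=u$. Therefore $\varphi_a(y_u)=-\langle a,u\rangle/\sqrt K$. Also $\psi(y_u)=0$.

Write a point of $\Theta_0$ as $(w,y)=\mathbb E(v,y_v)$ for a random $v\in V$. A maximum is at least an average, so

$$\varphi_a(y)+\psi(y)\ge-\langle a,w\rangle/\sqrt K .$$

Using $\sum_ja^j_i=2t_iu_i$, we obtain

$$G(w,y)-G(u,y_u)\ge\frac2{\sqrt K}\sum_it_i(1-u_iw_i)+6\langle u,u-w\rangle .$$

Finally, $\|v-u\|^2=4H(u,v)$. By (10) and Jensen's inequality,

$$6\langle u,u-w\rangle=12\,\mathbb EH(u,v)\ge\mathbb E\|(v,y_v)-(u,y_u)\|^2\ge\|(w,y)-(u,y_u)\|^2 .$$

This proves (2). ∎

### C. Proof of Theorem 1 (The lower bound)

Set

$$N=\lfloor\Gamma^4/C_1\rfloor,\qquad B=\lfloor d/(C_1N)\rfloor,\qquad q=\lfloor1/\epsilon\rfloor .$$

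Then $N$ is large, $BN\ge d/(2C_1)$ and $q\ge1/(2\epsilon)$. Apply Lemma 3, and then Lemma 4 with $A$ the set of table vectors. The set $V$ is nonempty by Lemma 3(1).

**The instance.** Use the domain $\Theta_0^B$, padded with zero coordinates to dimension $d$. Write $(w^b,y^b)$ for its blocks. There are three kinds of records:

- $(b,j,l)$, with individual loss $\varphi_{a^{j,l}}(y^b)$;
- $(b,i,\sigma)$ for $\sigma=\pm1$, with individual loss $-6\sigma w_i^b$;
- a null record, with individual loss $0$.

Thus $|\mathcal X|=B(kM+2N)+1$, and $\ln|\mathcal X|=O(\ln^2d)$. Let $g(\cdot,x)$ be the individual loss of $x$ plus the common term $\frac{qk}n\sum_b\psi(y^b)$.

We have $qB(k+N)\le2qBN\le n$. Since $\|\nabla\psi\|\le16$ on the domain, the common term is $16$-Lipschitz. Each $g(\cdot,x)$ is therefore $24$-Lipschitz and $\frac{8qk}{n\sqrt K}$-weakly convex.

Rescale the domain by $\zeta=Lq/(48n\mu)$, and set

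$$f(\theta,x)=\frac{L\zeta}{24}\,g(\theta/\zeta,x).$$

This loss is $L$-Lipschitz. For large $N$, its weak convexity modulus is at most

$$\frac L{24\zeta}\cdot\frac{8qk}{n\sqrt K}=\frac{16\mu k}{\sqrt K}\le\mu N^{3/4}\le\rho .$$

**The datasets.** Given one sign-recovery input for each block, include $q$ copies of the record corresponding to each entry. Pad with null records to size $n$. With $G_b$ the function of Lemma 4 for block $b$,

$$F_{\mathcal D}(\theta)=\frac{L\zeta q}{24n}\sum_bG_b(\theta^b/\zeta).$$

Draw the $B$ inputs independently from the distribution of Lemma 3. All margins are nonnegative, and $Lq/(24n\zeta)=2\mu$. So (2) shows that every dataset drawn is regular.

**The risk.** Let $\mathcal A$ be $(\epsilon,\delta)$-DP, and fix a block $b$. Consider the sign-recovery algorithm that samples the other blocks itself, runs $\mathcal A$, and returns the unscaled coordinates $w^b$.

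Changing one entry changes $q$ records. By Lemma 1(2), this algorithm is $(1,e\delta/\epsilon)$-DP. For small $c$, we have $e\delta/\epsilon\le\Gamma^{-2}\le N^{-1/2}$, so Lemma 3(2) applies.

Summing (2) over the blocks, the expected excess risk is at least

$$\frac{L^2q^2}{1152\,\mu n^2}\cdot2cBN\sqrt{k/K}.$$

Since $\sqrt{k/K}=\Theta(N^{1/4}/\ln N)=\Theta(\Gamma/\ln\Gamma)$, the theorem follows. ∎

### D. Proof of Lemma 2 (Smoothing)

We recall the construction of [23] to verify the constants. Extend $f$ to a $1$-Lipschitz function on $\mathbb R^d$, and put

$$f_1(y)=\min_z\Big\{f(z)+\frac{\|z-y\|^2}{4r}\Big\},\qquad\tilde f(\theta)=\max_y\Big\{f_1(y)-\frac{\|y-\theta\|^2}{2r}\Big\}.$$

Both operations preserve the Lipschitz bound, and $f-r\le f_1\le\tilde f\le f$.

The function $\tilde f+\|\cdot\|^2/(2r)$ is a maximum of affine functions, so it is convex. Moreover,

$$\tilde f(\theta)-\frac{\|\theta\|^2}{2r}=\max_y\Big\{\Big(f_1(y)-\frac{\|y\|^2}{4r}\Big)-\frac{\|y-2\theta\|^2}{4r}\Big\}.$$

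The expression in braces is jointly concave in $(y,\theta)$, so the left side is concave. A function that is both $(1/r)$-semiconvex and $(1/r)$-semiconcave has a $(1/r)$-Lipschitz gradient. ∎

### E. Proof of Lemma 5 (The moving reference point)

By rescaling, assume $\Delta=1$. Then $\eta\ge1$ and $R^4=144\eta^2T\lambda$.

Generate the outcomes from $\theta_1$. Let $\theta_t'$ be the states obtained by applying the updates in (3), with those same outcomes, to the other secret $\theta_1'$. The privacy loss is $\sum_tZ_t(o_t)$, where

$$Z_t(o)=\ell_t(o,\theta_t)-\ell_t(o,\theta_t').$$

Write $v_t=\theta_t-\theta_t'$. Call round $t$ *active* if $\|v_s\|^2\le2$ for all $s\le t$. Let $\mathbb E_t$ denote expectation given the earlier outcomes.

**One active round.** Put $p=p_t(\cdot\mid\theta_t)$ and $p'=p_t(\cdot\mid\theta_t')$, and define

$$J_t=\sum_o(p(o)-p'(o))Z_t(o),\qquad\xi_t=\langle\nabla\ell_t(o_t,\theta_t)-\nabla\ell_t(o_t,\theta_t'),v_t\rangle .$$

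The quantity $J_t$ is the sum of the two Kullback–Leibler divergences between $p$ and $p'$. Pinsker's inequality gives $\|p-p'\|_1^2\le J_t$.

By smoothness, $|\xi_t|\le2/R^2$. Also $\langle\nabla\ell_t(o,\theta_t'),v_t\rangle$ differs from $Z_t(o)$ by at most $1/R^2$.

Differentiating $\sum_op_t(o\mid\theta)=1$ gives

$$\sum_op_t(o\mid\theta)\nabla\ell_t(o,\theta)=0.\tag{11}$$

Using (11) at both $\theta_t$ and $\theta_t'$,

$$\mathbb E_t\xi_t=-\sum_o(p(o)-p'(o))\langle\nabla\ell_t(o,\theta_t'),v_t\rangle\le-J_t+\frac{\sqrt{J_t}}{R^2}\le-\frac{J_t}2+\frac1{2R^4}.$$

The update gives $\|v_{t+1}\|^2\le\|v_t\|^2+2\eta\xi_t+2\eta^2/R^4$. Therefore

$$\|v_{t+1}\|^2+\eta J_t\le\|v_t\|^2+2\eta(\xi_t-\mathbb E_t\xi_t)+3\eta^2/R^4.\tag{12}$$

**Summing over rounds.** The sum of $2\eta(\xi_t-\mathbb E_t\xi_t)$ over active rounds is a martingale. Conditionally on the past, each increment lies in an interval of length $8\eta/R^2$. By the maximal Azuma–Hoeffding inequality, the sum ever exceeds $1/2$ with probability at most

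$$\exp\big(-R^4/(128T\eta^2)\big)\le e^{-\lambda}.$$

Outside this event, use (12), $\|v_1\|\le1$ and $3T\eta^2/R^4\le1/2$. By induction, all rounds are active, and

$$\sum_tJ_t\le2/\eta.\tag{13}$$

**The privacy loss.** Let $\alpha=2\lambda/\epsilon_0\ge1$. In an active round, $|\alpha Z_t|\le\sqrt2\,\alpha/R\le1$, where we used $T\ge\lambda$. We have $\mathbb E_tZ_t\le J_t$ and

$$J_t=\mathbb E_t[Z_t(1-e^{-Z_t})]\ge\tfrac12\mathbb E_tZ_t^2 .$$

Since $e^z\le1+z+z^2$ for $|z|\le1$, it follows that $\mathbb E_te^{\alpha Z_t}\le e^{3\alpha^2J_t}$.

Thus $\exp\sum(\alpha Z_t-3\alpha^2J_t)$, with the sum over active rounds, is a supermartingale. Its final value exceeds $e^\lambda$ with probability at most $e^{-\lambda}$. Outside both exceptional events, (13) gives

$$\sum_tZ_t\le\frac{6\alpha}\eta+\frac\lambda\alpha=\epsilon_0 .$$

This proves Part 1.

**The displacement.** By (11), $\theta_t-\theta_1$ is a martingale with increments of norm at most $\eta/R$.

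Pinelis [24, Theorem 3.5] shows that a Hilbert-space martingale starting at zero, with $T$ increments of norm at most $b$, reaches norm $r$ with probability at most $2e^{-r^2/(2Tb^2)}$. With $b=\eta/R$ and $r=R$, this bound is $2e^{-72\lambda}\le e^{-\lambda}$. This proves Part 2. ∎

### F. Proof of Theorem 3 (The upper bound)

Let $\mathcal D$ be regular, so that $h(\mathcal D)=0$ and $\theta_1=\theta^*$. Choose $\hat\theta\in\mathcal N$ within distance $1/n$ of $\theta^*$. Its excess under $G_{\mathcal D}$ is at most $1$.

Except with probability $3e^{-\lambda}$, the following all hold:

- Step 1 does not abort.
- Every $\theta_t$ is within distance $R$ of $\theta^*$, by Lemma 5.
- Every sampled outcome has score within $\tau_0$ of the largest score in its round.

The last condition fails in a given round with probability at most $3|\mathcal X|e^{-\tau_0/(2R)}=e^{-\lambda}/T$.

On this event, for all $t$ and $x$,

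$$|\tilde f(\theta_t,x)-f(\hat\theta,x)|\le R+1/n+2R\le4R.\tag{14}$$

If the outcome is $(x,\sigma)$, its score is at least $\tau-\tau_0=5R$. By (14), $\hat\theta$ survives into $\mathcal N_{t+1}$. Such an outcome removes at least half of $\mathcal N_t$. Since $2^T>|\mathcal N|$, the outcome $\bot$ must occur within $T$ rounds.

When $\bot$ occurs, all scores are at most $\tau+\tau_0$. By (14), every $x$ satisfies

$$|f(\hat\theta,x)-m(x)|\le\tau+\tau_0+4R\le2\tau .$$

Hence $\hat\theta\in\mathcal C$.

In the Gaussian variant, $\|\tilde\theta-\theta^*\|\le\tau$ except with probability $e^{-\lambda}$, by Gaussian concentration. So again $\hat\theta\in\mathcal C$ except with probability $3e^{-\lambda}$.

In either version, Lemma 1(3) bounds the expected excess under $G_{\mathcal D}$ by

$$1+\frac{8\tau}{\epsilon_0}\ln|\mathcal N|+3e^{-\lambda}n^2=O(\tau d\lambda/\epsilon).$$

In the first version, (4) gives $R=O(d^{1/4}\lambda^2/\epsilon^2)$, and so

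$$\tau=O\big(d^{1/4}\lambda^2(\lambda+\ln|\mathcal X|)/\epsilon^2\big).$$

In the Gaussian variant, $\tau=O(d^{1/2}\lambda^2/\epsilon^2)$. Taking the smaller bound and multiplying by $L^2/(2\mu n^2)$ proves the theorem. ∎
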